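\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\LB}{\mathrm{L}}
\newcommand{\CHSH}{\mathrm{CHSH}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
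\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Noise Threshold for Maximal Correlation Beyond Wirings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari showed that wirings cannot increase the maximal correlation of no-signaling boxes. Wirings, however, are not the only local operations consistent with no-signaling: in boxworld a party may measure her boxes jointly, in no definite order. We ask how much of the monotonicity survives under all such operations. We consider arbitrary no-signaling boxes subjected to \emph{flat} noise on Bob's side, that is, noise which damps all mean-zero functions of his output by the same factor. This class covers white noise, one-sided loss, and all boxes with unbiased binary outputs. We prove that if the factors are at most $r\leq 1/\sqrt2$, then local operations on any number of such boxes, without common randomness, yield maximal correlation at most $r$. For this class the constant $1/\sqrt2$ is optimal. A PR box that delivers Bob's output with probability $\tau$ has factor $\sqrt\tau$, and for every $\tau>1/2$ we purify it, without communication, to a box arbitrarily close to the perfect PR box. Hence the best CHSH value obtainable from the class jumps from Tsirelson's bound to the algebraic maximum as $r$ passes $1/\sqrt2$. We also show that isotropic boxes over a prime field $\F_q$ with visibility in $[1/\sqrt q,1/\sqrt2]$ cannot be distilled by any local operation, whereas binary isotropic boxes with visibility above $\sqrt{2/3}$ can be purified.
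\end{abstract}

\section{Introduction}

A no-signaling box is a conditional distribution $p(ab|xy)$ whose marginals satisfy $p(a|xy)=p(a|x)$ and $p(b|xy)=p(b|y)$. Alice supplies $x$ and reads $a$, while Bob supplies $y$ and reads $b$. The best known example is the box of Popescu and Rohrlich~\cite{PR}, whose outputs are uniform bits with $a\oplus b=xy$. If this relation holds only with probability $(1+\eta)/2$, we get the isotropic box $\PR_\eta$ of visibility $\eta$.

Given many copies of a noisy box, the parties may try to build a better one without communicating. The usual tools are \emph{wirings}, in which each party uses her boxes one after another and lets later inputs depend on earlier outputs~\cite{Allcock}. Beigi and Gohari~\cite{BG} found a general obstruction to such attempts. They defined the maximal correlation of a box by
$$\rho(p):=\max_{x,y}\rho(A,B|X=x,Y=y),$$
and proved that a box $p'$ wired from $p_1,\dots,p_n$ satisfies
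\begin{align}\label{eq:BG}
\rho(p')\leq\max_i\rho(p_i).
\end{align}
Since $\rho(\PR_1)=1$, no box with $\rho(p)<1$ can be \emph{purified} by wirings, i.e., turned into boxes that approach $\PR_1$. Further monotones of this type have been found since~\cite{WG}.

Most of the work in proving~\eqref{eq:BG} goes into allowing Alice and Bob to use their boxes in different orders. The proof still needs each of them to have \emph{some} order, along which the chain rule is applied. No-signaling itself does not require this. We are thus led to the following question.

\begin{question}\label{q}
For which amounts of noise does~\eqref{eq:BG} remain true when wirings are replaced by arbitrary local operations?
\end{question}

We answer this question for a class of boxes that includes the standard noise models. There is a sharp threshold, and it lies at $1/\sqrt2$. The remainder of this section describes the results informally.

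\subsection{Local operations}

The theory whose states are all no-signaling boxes is called \emph{boxworld}~\cite{Barrett}. Its measurements are all the linear rules that assign valid probabilities to every state. By a \emph{local operation} we mean such a measurement on one party's halves of the boxes, chosen according to her input.

Short and Barrett~\cite{SB} showed that measurements on two boxes are wirings, but that measurements on three boxes need not be. Eftaxias, Weilenmann and Colbeck~\cite{EWC} enumerated measurements on small numbers of boxes, and found that non-wirings can help in state discrimination and in distillation. They also identified these measurements with the logically consistent classical processes without causal order of Baumeler and Wolf~\cite{BW}; see also~\cite{Leitherer}. On the negative side, Short~\cite{Short} proved that two copies of a non-local isotropic box cannot be distilled by any operation.

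A non-wiring is not a procedure for feeding inputs to the boxes one by one. It is an operation that a theory containing the boxes may allow. Our impossibility results therefore cover more operations than~\eqref{eq:BG} does, and our protocols do not contradict it.

\subsection{Monotonicity below the threshold}

Call a noisy channel \emph{flat} if it damps all mean-zero functions of its input by the same factor. Call a box \emph{$r$-noisy} if it arises from some no-signaling box by passing Bob's output through a flat channel with factor at most $r$. Such a box has $\rho\leq r$. Any box mixed with white noise at visibility $\eta$ is $\eta$-noisy. Any box that delivers Bob's output only with probability $\tau$ is $\sqrt\tau$-noisy. Any box $p$ with unbiased binary outputs is $\rho(p)$-noisy.

Our first result, Theorem~\ref{thm:mono}, says that for $r\leq1/\sqrt2$, local operations on $r$-noisy boxes generate only boxes with $\rho\leq r$. The number of boxes and the sizes of their alphabets are arbitrary. In particular,~\eqref{eq:BG} holds under all local operations for boxes with unbiased binary outputs, as long as its right hand side is at most $1/\sqrt2$. In place of the chain rule we use a spectral argument modeled on Friedgut's proof~\cite{Friedgut} of the biased Erd\H{o}s--Ko--Rado theorem.

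\subsection{Purification above the threshold}

Let $\LB_\tau$ be the \emph{lossy PR box}, which acts as $\PR_1$ except that Bob's output is replaced by a symbol $\perp$ with probability $1-\tau$. It is $\sqrt\tau$-noisy and has $\rho(\LB_\tau)=\sqrt\tau$, so for $\tau<1$ wirings cannot purify it. Our second result, Theorem~\ref{thm:loss}, says that local operations purify it for every $\tau>1/2$.

Thus the constant in Theorem~\ref{thm:mono} is optimal, and just beyond it no bound below $1$ survives. Since $\LB_\tau$ is local for $\tau\leq1/2$, every non-local member of this family can be purified. The main tool is that a block of boxes can release part of its output \emph{before} its input is chosen. We obtain such blocks from the codes used in quantum error correction~\cite{CS,Steane}.

\subsection{Isotropic boxes}

For a prime $q$, we show that the isotropic box over $\F_q$ cannot be distilled at all when its visibility lies in $[1/\sqrt q,1/\sqrt2]$, even with common randomness. In the other direction, we purify $\PR_\eta$ for all $\eta>\sqrt{2/3}$. This is the whole range in which Brassard et al.~\cite{Brassard} showed that $\PR_\eta$ makes communication complexity trivial. If attention is restricted to boxes with unbiased binary outputs, our results place the threshold of Question~\ref{q} between $1/\sqrt2$ and $0.78$, but do not determine it.

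\subsection{Structure of the paper}

Section~\ref{sec:ops} defines local operations. Section~\ref{sec:mono} proves the monotonicity theorem. Section~\ref{sec:early} develops early outputs, which Section~\ref{sec:loss} uses to purify lossy boxes. Section~\ref{sec:iso} treats CHSH values and isotropic boxes, and Section~\ref{sec:conc} lists what remains open. Three lemmas are proved in the appendices.

\section{Local operations on no-signaling boxes}\label{sec:ops}

All alphabets are finite and all boxes are no-signaling. Tuples are written in boldface, as in $\ba=(a_1,\dots,a_n)$. Bits are added in $\F_2$, the all-ones vector is $\one$, and $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise. A \emph{channel} is a conditional distribution $\mu(a|x)$. We use R\'enyi's formula~\cite{Renyi} for maximal correlation: $\rho(A,B)$ is the least $\rho\geq0$ such that
\begin{align}\label{eq:renyi}
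\Var\big[\E[f(A)|B]\big]\leq\rho^2\,\Var[f(A)]\qquad\text{for all real functions }f.
\end{align}

\begin{definition}\label{def:op}
A local operation of Alice on $n$ boxes, with input $x'$ and output $a'$, is a family of non-negative arrays $W_{x'}(a',\ba,\bx)$ such that for every $x'$ and all channels $\mu_1,\dots,\mu_n$,
\begin{align}\label{eq:norm}
\sum_{a',\ba,\bx}W_{x'}(a',\ba,\bx)\prod_{i=1}^n\mu_i(a_i|x_i)=1.
\end{align}
If Bob has a local operation $V$, the box generated from $p_1,\dots,p_n$ is
\begin{align}\label{eq:gen}
p'(a'b'|x'y')=\sum_{\ba,\bx,\bb,\by}W_{x'}(a',\ba,\bx)\,V_{y'}(b',\bb,\by)\prod_{i=1}^np_i(a_ib_i|x_iy_i).
\end{align}
\end{definition}

This definition captures all boxworld measurements. Indeed, a linear functional that is non-negative on all $n$-partite no-signaling boxes can be represented by a non-negative array~\cite[Theorem~7]{Barrett}. Moreover, products of channels span those boxes linearly, so it is enough to require normalization on products. For a wiring, $W$ is the product of Alice's stochastic maps, summed over her possible orderings. Common randomness is not available unless we say so; its effect is to allow convex combinations of boxes of the form~\eqref{eq:gen}.

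Condition~\eqref{eq:norm} extends to arrays with negative entries.

\begin{lemma}\label{lem:signed}
Let $\xi_i(a|x)$ be real arrays with $\sum_a\xi_i(a|x)=\kappa_i$ for all $x$. Then every local operation satisfies
$$\sum_{a',\ba,\bx}W_{x'}(a',\ba,\bx)\prod_i\xi_i(a_i|x_i)=\prod_i\kappa_i.$$
\end{lemma}

\begin{proof}
Let $\mu_i^0$ be the channel with uniform output. For large $t$, the array $\mu_i=(\xi_i+t\mu_i^0)/(\kappa_i+t)$ is a channel. Substitute $\xi_i=(\kappa_i+t)\mu_i-t\mu_i^0$, expand the product, and apply~\eqref{eq:norm} to each term.
\end{proof}

Applying the lemma to $V$, we see that summing out $b',\bb,\by$ in~\eqref{eq:gen} leaves the weight
\begin{align}\label{eq:marg}
W_{x'}(a',\ba,\bx)\prod_ip_i(a_i|x_i)
\end{align}
on Alice's variables. This is a probability distribution that does not depend on $y'$. By symmetry, $p'$ is a no-signaling box. Note also that a local operation maps a tuple of channels to a channel, so a composition of local operations is a local operation.

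We say that $p$ can be \emph{purified} if for every $\delta>0$, local operations on finitely many copies of $p$ generate a box with binary inputs and outputs such that $\Pr[a'+b'\neq x'y']\leq\delta$ for all $x',y'$. As $\delta\to0$ these boxes converge to $\PR_1$, the only no-signaling box with error zero.

\section{Maximal correlation under local operations}\label{sec:mono}

\begin{definition}\label{def:noisy}
A pair of random variables $(C,B)$ is flat with factor $\lambda\in[0,1]$ if
\begin{align}\label{eq:flat}
\Var\big[\E[\phi(C)|B]\big]=\lambda^2\,\Var[\phi(C)]\qquad\text{for all real functions }\phi.
\end{align}
A box $p$ is $r$-noisy if there are a box $\hat p$ and a channel $\Lambda$ with
$$p(ab|xy)=\sum_c\hat p(ac|xy)\,\Lambda(b|cy),$$
such that for every $y$, the pair $(C,B)$ with distribution $\hat p(c|y)\Lambda(b|cy)$ is flat with factor at most $r$.
\end{definition}

Given the inputs, $A-C-B$ is a Markov chain, so an $r$-noisy box has $\rho(p)\leq r$ by data processing. The following are the main examples.

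\begin{lemma}\label{lem:examples}
Let $\hat p$ be an arbitrary box.
\begin{enumerate}
\item[\rm(i)] \emph{[White noise]} The box $\eta\,\hat p(ab|xy)+(1-\eta)\hat p(a|x)\hat p(b|y)$ is $\eta$-noisy.
\item[\rm(ii)] \emph{[Loss]} Replacing Bob's output of $\hat p$ by a new symbol $\perp$ with probability $1-\tau$ gives a $\sqrt\tau$-noisy box.
\item[\rm(iii)] \emph{[Unbiased bits]} A box $p$ whose outputs are uniform bits for all inputs is $\rho(p)$-noisy.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$ and let $\E[\phi(C)]=0$. In (i), $B$ equals $C$ with probability $\eta$ and is otherwise a fresh sample from the same distribution. Hence $\E[\phi(C)|B]=\eta\,\phi(B)$. In (ii), $\E[\phi(C)|B]$ equals $\phi(B)$ if $B\neq\perp$ and $0$ otherwise. In (iii), $p(ab|xy)=(1+(-1)^{a+b}\zeta_{xy})/4$ with $\rho(p)=\max|\zeta_{xy}|$. So $p$ has the form (i), with $\eta=\rho(p)$ and with correlators $\zeta_{xy}/\eta$ for $\hat p$ (take $\hat p=p$ if $\eta=0$).
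\end{proof}

\begin{theorem}\label{thm:mono}
Let $r\leq1/\sqrt2$, and let $p'$ be generated by local operations from $r$-noisy boxes $p_1,\dots,p_n$. Then $\rho(p')\leq r$.
\end{theorem}

\begin{proof}
Fix $x',y'$ and omit them from the notation. Let $U=(A',\mathbf A,\mathbf X)$ and $Z=(B',\mathbf B,\mathbf Y)$ be the transcripts of Alice and Bob. We prove that $\rho(U,Z)\leq r$, which suffices by data processing.

Take $\hat p_i$ and $\Lambda_i$ from Definition~\ref{def:noisy}, and let $\lambda_i(y)\leq r$ be the factors. Write
$$\hat p_i(ac|xy)=\hat p_i(c|y)\,\hat p_i(a|xyc),\qquad \hat p_i(c|y)\Lambda_i(b|cy)=p_i(b|y)\,\nu_i(c|by),$$
where distributions conditioned on null events are chosen arbitrarily. Adjoin the hidden outputs $\mathbf C$ to the transcripts through the joint distribution
\begin{align}\label{eq:joint}
P(u,\bc,z)=\Big(W(u)\prod_i\hat p_i(a_i|x_iy_ic_i)\Big)\Big(\prod_i\nu_i(c_i|b_iy_i)\Big)\Big(V(z)\prod_ip_i(b_i|y_i)\Big).
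\end{align}
Summing over $\bc$ gives back the terms of~\eqref{eq:gen}. By~\eqref{eq:norm}, the first factor sums to one over $u$ for each fixed $(\bc,z)$. The three factors are therefore $P(u|\bc,z)$, $P(\bc|z)$ and $P(z)$. In particular, $C_1,\dots,C_n$ are independent given $Z$.

Let $f$ be a function of $U$ with $\E[f]=0$, and put
\begin{align}\label{eq:F}
F(\by,\bc):=\sum_uf(u)W(u)\prod_i\hat p_i(a_i|x_iy_ic_i),
\end{align}
so that $F=\E[f|\mathbf C,Z]$. Define
$$\theta_i(y):=\frac{\lambda_i(y)^2}{1-\lambda_i(y)^2},\qquad\theta:=\frac{r^2}{1-r^2}.$$
The hypothesis on $r$ says that $\theta_i(y)\leq\theta\leq1$. Consider the kernels
$$M_i(c,\tilde c|by):=\big(1+\theta_i(y)\big)\nu_i(c|by)\nu_i(\tilde c|by)-\theta_i(y)\,\nu_i(c|by)\,[c=\tilde c]$$
and the quadratic form
$$Q(z):=\sum_{\bc,\tilde\bc}F(\by,\bc)F(\by,\tilde\bc)\prod_iM_i(c_i,\tilde c_i|b_iy_i).$$
We will bound $Q$ from below and then compute its mean.

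\medskip\noindent\emph{A lower bound on $Q$.}
Fix $z$. Let $T_i$ be the operator on $L^2(\nu_i(\cdot|b_iy_i))$ that fixes constants and multiplies mean-zero functions by $-\theta_i(y_i)$. Then $Q(z)=\langle F,(T_1\otimes\dots\otimes T_n)F\rangle$, with the inner product taken under the product distribution $P(\bc|z)$. The tensor product is self-adjoint and fixes constants. On mean-zero functions its eigenvalues have the form $\prod_{i\in J}(-\theta_i(y_i))$ with $J\neq\emptyset$. Since $\theta\leq1$, each of these is at least $-\theta$. Hence
\begin{align}\label{eq:Qlower}
Q(z)\geq\E[F|Z=z]^2-\theta\,\Var[F|Z=z].
\end{align}

\medskip\noindent\emph{The mean of $Q$.}
Polarizing~\eqref{eq:flat} and applying it to the indicator functions of $c$ and $\tilde c$ gives
$$\sum_bp_i(b|y)\nu_i(c|by)\nu_i(\tilde c|by)=\lambda_i(y)^2\,\hat p_i(c|y)[c=\tilde c]+\big(1-\lambda_i(y)^2\big)\hat p_i(c|y)\hat p_i(\tilde c|y).$$
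We have $(1+\theta_i)\lambda_i^2=\theta_i$ and $(1+\theta_i)(1-\lambda_i^2)=1$. So the diagonal terms cancel when $M_i$ is averaged over $b$, and
\begin{align}\label{eq:decouple}
\sum_bp_i(b|y)M_i(c,\tilde c|by)=\hat p_i(c|y)\,\hat p_i(\tilde c|y).
\end{align}
Now insert~\eqref{eq:F} twice into the definition of $Q$. This yields
$$\E[Q(Z)]=\sum_{u,\tilde u}f(u)f(\tilde u)W(u)W(\tilde u)\sum_zV(z)\prod_i\xi_i(b_i|y_i),$$
where, for fixed $u$ and $\tilde u$,
$$\xi_i(b|y):=p_i(b|y)\sum_{c,\tilde c}M_i(c,\tilde c|by)\,\hat p_i(a_i|x_iyc)\,\hat p_i(\tilde a_i|\tilde x_iy\tilde c).$$
By~\eqref{eq:decouple} and no-signaling, $\sum_b\xi_i(b|y)=p_i(a_i|x_i)\,p_i(\tilde a_i|\tilde x_i)$, which does not depend on $y$. Lemma~\ref{lem:signed}, applied to $V$, then evaluates the sum over $z$. Using~\eqref{eq:marg} we obtain
\begin{align}\label{eq:Qmean}
\E[Q(Z)]=\Big(\sum_uf(u)W(u)\prod_ip_i(a_i|x_i)\Big)^2=\E[f]^2=0.
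\end{align}

\medskip
To finish, let $v:=\Var[\E[f|Z]]$. We have $\E[F|Z]=\E[f|Z]$ and $\E[F^2]\leq\E[f^2]$. Averaging~\eqref{eq:Qlower} and using~\eqref{eq:Qmean} gives
$$0\geq v-\theta\big(\E[F^2]-v\big)\geq(1+\theta)v-\theta\,\Var[f].$$
That is, $v\leq r^2\,\Var[f]$, and the claim follows from~\eqref{eq:renyi}.
\end{proof}

\begin{remark}
Friedgut~\cite{Friedgut} uses a tensor power of an operator with eigenvalues $1$ and $-\tau/(1-\tau)$ to show that an intersecting family of sets has $\tau$-biased measure at most $\tau$ when $\tau\leq1/2$. The estimate~\eqref{eq:Qlower} is borrowed from that argument. Here the identity~\eqref{eq:Qmean} plays the role of the intersection property.
\end{remark}

\section{Early outputs}\label{sec:early}

We now develop a way of constructing local operations that are not wirings.

\begin{definition}
A block is a group of one party's boxes, together with an encoder $\Enc(\bx|s)$ that draws their inputs at random given a block input $s$. A function $\sigma(\ba)$ of their outputs is an early output if, whenever the boxes are replaced by independent channels, the distribution of $\sigma(\ba)$ does not depend on $s$.
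\end{definition}

A single box used in the ordinary way is a block with $x=s$ and a constant early output. The next lemma says that a party may act as though all early outputs were known to her from the start.

\begin{lemma}\label{lem:early}
Divide Alice's boxes into blocks $1,\dots,K$, with outputs $\ba^{(j)}$, encoders $\Enc_j$ and early outputs $\sigma_j=\sigma_j(\ba^{(j)})$. Let $s_j$ be any function of $x'$, of $\sigma_1,\dots,\sigma_K$, and of $\ba^{(1)},\dots,\ba^{(j-1)}$. Then for any function $\phi$,
$$W_{x'}(a',\ba,\bx):=[a'=\phi(x',\ba)]\prod_{j=1}^K\Enc_j(\bx^{(j)}|s_j)$$
is a local operation.
\end{lemma}

\begin{proof}
Replace the boxes by channels. Let $P_j(\ba^{(j)}|s)$ be the resulting distribution of the outputs of block $j$, and let $P_j(\sigma_j)$ be that of its early output. The left hand side of~\eqref{eq:norm} equals
$$\sum_{\sigma_1,\dots,\sigma_K}\ \sum_{\ba^{(1)}\mapsto\sigma_1}P_1(\ba^{(1)}|s_1)\ \cdots\sum_{\ba^{(K)}\mapsto\sigma_K}P_K(\ba^{(K)}|s_K).$$
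In the innermost sum $s_K$ is fixed, so that sum equals $P_K(\sigma_K)$ whatever the value of $s_K$. Working outwards, we are left with $\sum_{\sigma_1,\dots,\sigma_K}\prod_jP_j(\sigma_j)=1$.
\end{proof}

We use two kinds of blocks.\\

\noindent\textbf{Code blocks.} Let $N=2\ell+1$, and let $\cC\subseteq\F_2^N$ be a subspace of dimension $\ell$ with $\cC\subseteq\cC^\perp$. Its vectors have even weight, so $\one\in\cC^\perp$. Let $H$ be an $\ell\times N$ matrix whose rows are a basis of $\cC$. A code block consists of $N$ boxes with binary inputs and outputs. It encodes a bit $s$ as $\bx=s\one+\bg$ with $\bg$ uniform in $\cC$, and its early output is the syndrome $H\ba$. Note that
\begin{align}\label{eq:code}
H\bx=0,\qquad \bw\cdot\bx=s\quad\text{for all }\bw\in\one+\cC.
\end{align}
This encoding is a linear secret sharing scheme~\cite{Massey}, and is the one underlying the quantum codes of~\cite{CS,Steane}.\\

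\noindent\textbf{Parity blocks.} A parity block consists of an odd number $m$ of boxes with binary inputs and with outputs in $\{0,1,\perp\}$. It encodes a bit $s$ as a uniformly random vector in $\F_2^m$ whose entries sum to $s$. Its early output is $1$ if all of the outputs or none of them equal $\perp$, and is $0$ otherwise.

\begin{lemma}\label{lem:blocks}
The two functions just specified are indeed early outputs.
\end{lemma}

\begin{proof}
For a code block, the distribution of $H\ba$ is determined by the numbers $\E[(-1)^{\bh\cdot\ba}]$ with $\bh\in\cC$. For independent channels, such a number depends on $s$ only through the distribution of $\bx$ on the support of $\bh$. On that support $\one+\bg$ agrees with $\bh+\bg$, which is again uniform in $\cC$. So this distribution is the same for $s=0$ and $s=1$.

For a parity block, let $\chi_i=-1$ if the $i$-th output is $\perp$, and $\chi_i=1$ otherwise. The function in question is
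$$\prod_i\frac{1+\chi_i}{2}+\prod_i\frac{1-\chi_i}{2}=2^{1-m}\sum_{|J|\text{ even}}\ \prod_{i\in J}\chi_i.$$
As $m$ is odd, each $J$ omits at least one box. The inputs in $J$ are then uniform for both values of $s$, so the mean of every term is independent of $s$.
\end{proof}

We also need codes that tolerate noise. The following standard random coding fact is proved in Appendix~\ref{app:codes}. Here $h_2$ is the binary entropy function, in bits.

\begin{lemma}\label{lem:codes}
In each of the following settings there are codes $\cC$ as above, one for every odd $N$, whose failure probability $\delta_N$ tends to zero.
\begin{enumerate}
\item[\rm(i)] Each coordinate is erased independently with a fixed probability less than $1/2$. Failure means that no vector of $\one+\cC$ vanishes on all the erased coordinates.
\item[\rm(ii)] The entries of $\be\in\F_2^N$ equal $1$ independently with a fixed probability $\epsilon<1/2$, where $h_2(\epsilon)<1/2$. Failure means that $D(H\be)\neq\one\cdot\be$, for a decoder $D:\F_2^\ell\to\F_2$ chosen with the code.
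\end{enumerate}
\end{lemma}

Our protocols contain cyclic dependencies, so we cannot analyze them by following a single run in time. We use the following observation instead. Suppose that each $p_i$ is a mixture of boxes, and call a choice of one component for every $i$ a \emph{pattern}. Since~\eqref{eq:gen} is multilinear, $p'$ is the average of the boxes generated from the individual patterns, under the product distribution on patterns. Each of those boxes is normalized. Suppose further that for every pattern in some \emph{good} set, all positive terms of~\eqref{eq:gen} satisfy $a'+b'=x'y'$. Then
\begin{align}\label{eq:pattern}
\Pr[a'+b'\neq x'y']\leq\Pr[\text{the pattern is not good}].
\end{align}
For operations given by Lemma~\ref{lem:early}, a positive term obeys all the rules of both parties and the input-output relations of all the boxes. So correctness reduces to an algebraic check.

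\section{Purification of lossy boxes}\label{sec:loss}

The box $\LB_\tau$ is a mixture of two boxes. With probability $\tau$ it is \emph{alive} and equals $\PR_1$. Otherwise it is \emph{dead}, meaning that $a$ is a uniform bit and $b=\perp$. By~\eqref{eq:renyi} we have $\rho(\LB_\tau)=\sqrt\tau$.

\begin{theorem}\label{thm:loss}
The box $\LB_\tau$ can be purified by local operations if and only if $\tau>1/2$.
\end{theorem}

Necessity follows from Theorem~\ref{thm:mono}. It can also be seen directly, because $\LB_{1/2}$ is local: given common random bits $c$ and $y_0$, Alice outputs $c+xy_0$, while Bob outputs $c$ if $y=y_0$ and $\perp$ otherwise.

For sufficiency, Alice's final output will be the parity of her outputs in several code blocks. To recover it despite the losses, Bob needs a correction that depends on her syndromes. The correction is computed many times by unreliable subroutines, and the same code blocks are used to pick out a subroutine that worked. Early outputs make this circular arrangement legitimate. The subroutines combine van Dam's protocol for inner products~\cite{vanDam} with a selection tree like that of~\cite{IC}.

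\begin{proof}
Let $\tau>1/2$. The parameters are a positive integer $k$, odd integers $N=2\ell+1$ and $m$, and a depth $d$. Put $L:=1+k\ell$. The boxes are arranged in $k$ groups of size $N$ and in $k$ complete binary trees of depth $d$. Each internal node of a tree carries one box. Each leaf carries $L$ groups of size $m$.

Alice treats the groups of size $N$ as code blocks, with the code of Lemma~\ref{lem:codes}(i). Bob treats the groups of size $m$ as parity blocks. Each party uses all other boxes in the ordinary way. We write $\ba^{(j)},\bb^{(j)}$ for the outputs of the $j$-th code block.

\medskip\noindent\emph{Alice's operation.} From her input and her early outputs she forms
$$\bu:=(x',H\ba^{(1)},\dots,H\ba^{(k)})\in\F_2^L.$$
\begin{enumerate}
\item At every leaf she feeds $u_i$ to all boxes of the $i$-th group, for $i=1,\dots,L$. She labels the leaf with the sum of its $mL$ outputs.
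\item She moves up each tree. At a node whose children have labels $\alpha_0,\alpha_1$ she inputs $\alpha_0+\alpha_1$, receives $a$, and labels the node $\alpha_0+a$.
\item She uses the label $s_j$ of the $j$-th root as the input of the $j$-th code block.
\end{enumerate}
Her output is $a':=\sum_j\one\cdot\ba^{(j)}$.

\medskip\noindent\emph{Bob's operation.} He calls a leaf \emph{open} if all of its $L$ early outputs equal $1$.
\begin{enumerate}
\item He moves up each tree. At a node he inputs the index, $0$ or $1$, of its first open child, or $0$ if there is none. He calls the node open if it has an open child and its output is not $\perp$. Let $j^*$ be the first tree with an open root, or $1$ if there is none. Following his inputs down from that root gives the \emph{selected path} and the \emph{selected leaf}.
\item He feeds $[j=j^*]$ to all boxes of the $j$-th code block. He then takes the first $\bv^{(j)}\in\F_2^\ell$ such that $\bw^{(j)}:=\one+H^{\mathsf T}\bv^{(j)}$ vanishes wherever $\bb^{(j)}$ equals $\perp$. If there is none he takes $\bv^{(j)}=0$.
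\item He forms $\bv:=(y',\bv^{(1)},\dots,\bv^{(k)})\in\F_2^L$. At every leaf he uses $v_i$ as the input of the $i$-th parity block.
\end{enumerate}
Reading $\perp$ as $0$, let $\beta$ be the sum of his outputs at the internal nodes of the selected path and in the selected leaf. His output is $b':=\beta+\sum_j\bw^{(j)}\cdot\bb^{(j)}$.

In both lists, every input depends only on the party's own input, on early outputs, and on outputs that precede it in the list. By Lemmas~\ref{lem:early} and~\ref{lem:blocks}, both are local operations.

\medskip\noindent\emph{Correctness.} The pattern of alive and dead boxes determines the open nodes, the selected path and the vectors $\bv^{(j)}$. Call it good if
\begin{enumerate}
\item[(a)] some root is open,
\item[(b)] a suitable $\bv^{(j)}$ exists for every $j$, and
\item[(c)] all boxes of the selected leaf are alive.
\end{enumerate}
Fix a good pattern and a positive term of~\eqref{eq:gen}. In the $i$-th group of the selected leaf, Alice's inputs all equal $u_i$ and Bob's inputs sum to $v_i$. So the label of this leaf is $\bu\cdot\bv$ plus the sum of Bob's outputs there. By (a), the boxes on the selected path are alive. At a node of this path, where Bob has input $y$ and output $b$, the label is
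$$\alpha_0+a=\alpha_0+(\alpha_0+\alpha_1)y+b=\alpha_y+b.$$
Following the path up to the root gives
\begin{align}\label{eq:root}
s_{j^*}=\bu\cdot\bv+\beta.
\end{align}
In the $j$-th code block, $\bw^{(j)}$ is supported on alive boxes. Hence by~\eqref{eq:code},
$$\bw^{(j)}\cdot\bb^{(j)}=\bw^{(j)}\cdot\ba^{(j)}+[j=j^*]\,s_j=\one\cdot\ba^{(j)}+\bv^{(j)}\cdot H\ba^{(j)}+[j=j^*]\,s_j.$$
Summing over $j$ and using~\eqref{eq:root}, we find
$$b'=\beta+a'+(\bu\cdot\bv+x'y')+s_{j^*}=a'+x'y'.$$

\medskip\noindent\emph{Probability of a good pattern.} Let $\pi_i$ be the probability that a node at height $i$ is open. Then
$$\pi_0=\big(\tau^m+(1-\tau)^m\big)^L>0,\qquad\pi_{i+1}=\tau\,\pi_i(2-\pi_i).$$
The map $t\mapsto\tau t(2-t)$ is increasing on $[0,1]$. It lies above the diagonal on $(0,2-1/\tau)$ and below it afterwards, so $\pi_i\to2-1/\tau>0$. Thus, whatever the other parameters are, we can choose $d$ with $\pi_d\geq1-1/(2\tau)$. Then (a) fails with probability at most $(2\tau)^{-k}$. Condition (b) fails with probability at most $k\delta_N$.

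For (c), condition on the early outputs of all parity blocks and on the states of the boxes at all internal nodes. These determine whether (a) holds and which leaf is selected. If (a) holds, that leaf is open. Each of its parity blocks is then entirely alive or entirely dead, and the latter has conditional probability $(1-\tau)^m/(\tau^m+(1-\tau)^m)$.

Altogether,~\eqref{eq:pattern} gives
$$\Pr[a'+b'\neq x'y']\leq(2\tau)^{-k}+k\,\delta_N+L\Big(\frac{1-\tau}{\tau}\Big)^m.$$
Since $\tau>1/2$, choosing $k$, $N$, $m$ and $d$ in this order makes the right hand side as small as we like.
\end{proof}

\section{Example: isotropic boxes}\label{sec:iso}

Let $q$ be a prime. For a box with inputs and outputs in $\F_q$, define
$$\CHSH_q(p):=\frac1{q^2}\sum_{x,y}\Pr[a+b=xy\,|\,x,y].$$
The isotropic box of visibility $\eta$ over $\F_q$ is
$$\PR^q_\eta(ab|xy):=\frac{\eta}{q}\,[a+b=xy]+\frac{1-\eta}{q^2}.$$
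It is $\eta$-noisy and has $\CHSH_q(\PR^q_\eta)=\frac1q+\frac{q-1}{q}\eta$. For $q=2$ it is $\PR_\eta$.

We handle common randomness as Beigi and Gohari do, by bounding this linear function in terms of maximal correlation. The next lemma extends their bound for $q=2$, and is proved in Appendix~\ref{app:chsh}.

\begin{lemma}\label{lem:chsh}
Every box with inputs and outputs in $\F_q$ satisfies
$\CHSH_q(p)\leq\frac1q+\frac{q-1}{q}\max\{\rho(p),1/\sqrt q\}$.
\end{lemma}

\begin{corollary}\label{cor:jump}
Let $\omega(r)$ be the supremum of $\CHSH_2$ over all boxes generated from $r$-noisy boxes by local operations and common randomness. For $r\leq1/\sqrt2$, $\omega(r)$ is at most Tsirelson's bound $\frac12+\frac1{2\sqrt2}$, with equality at $r=1/\sqrt2$. For $1/\sqrt2<r\leq1$ we have $\omega(r)=1$.
\end{corollary}

\begin{proof}
For $r\leq1/\sqrt2$, apply Theorem~\ref{thm:mono} and Lemma~\ref{lem:chsh} for each value of the common randomness, and average. Equality is attained by $\PR_{1/\sqrt2}$. For larger $r$, apply Theorem~\ref{thm:loss} to $\LB_{r^2}$.
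\end{proof}

Under wirings there is no jump. By~\eqref{eq:BG} and Lemma~\ref{lem:chsh}, the corresponding supremum is $(1+r)/2$ for all $r\geq1/\sqrt2$.

\begin{corollary}\label{cor:iso}
Let $q$ be a prime, $1/\sqrt q\leq\eta_1\leq1/\sqrt2$, and $\eta_1<\eta_2\leq1$. Then $\PR^q_{\eta_2}$ is not a limit of boxes generated from copies of $\PR^q_{\eta_1}$ by local operations and common randomness.
\end{corollary}

\begin{proof}
By the same averaging argument, every generated box has $\CHSH_q\leq\frac1q+\frac{q-1}q\eta_1<\CHSH_q(\PR^q_{\eta_2})$.
\end{proof}

Quantum boxes satisfy $\CHSH_q\leq\frac1q+\frac{q-1}{q\sqrt q}$~\cite{BS}. So for $q\geq3$, the boxes $\PR^q_\eta$ with $1/\sqrt q<\eta\leq1/\sqrt2$ are not quantum, and they generate a continuum of distinct convex sets closed under all local operations.

We turn to purification. Besides $\PR_\eta$ we consider the box $\IP_\eta$, whose inputs lie in $\F_2^2$ and whose outputs are uniform bits satisfying $a+b=x_1y_1+x_2y_2$ with probability $(1+\eta)/2$. It has $\rho(\IP_\eta)=\eta$, and it acts as $\PR_\eta$ when $x_2=y_2=0$. Each of these two boxes is a mixture of its perfect version and of the version with one output flipped. A pattern now consists of independent flip bits, each equal to $1$ with probability $\epsilon=(1-\eta)/2$.

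We need the amplification method of Brassard et al.~\cite{Brassard} in the following form, which is proved in Appendix~\ref{app:weak}.

\begin{lemma}\label{lem:weak}
Suppose that the parties share copies of $\PR_\eta$ with $\eta>\sqrt{2/3}$, or of $\IP_\eta$ with $\eta>2/3$. There is $\gamma>0$ such that for every $\F_2$-valued function $G(u,v)$ on finite sets, some deterministic wiring with a fixed order takes inputs $u,v$ to output bits $\alpha,\beta$ with
$$\alpha+\beta=G(u,v)+\xi.$$
Here $\xi$ depends only on the pattern, and $\E[(-1)^\xi]\geq\gamma$.
\end{lemma}

We call such a wiring a \emph{weak gate} for $G$. What matters is that $\gamma$ does not depend on $G$.

\begin{theorem}\label{thm:iso}
Local operations can purify $\PR_\eta$ for every $\eta>\sqrt{2/3}$, and $\IP_\eta$ for every $\eta\geq0.78$.
\end{theorem}

\begin{proof}
In both cases $\epsilon\leq0.11$, so $h_2(\epsilon)<1/2$ and Lemmas~\ref{lem:codes}(ii) and~\ref{lem:weak} apply. Let $k$ be odd. We use two \emph{banks}, each consisting of $2^k$ groups of $N$ boxes $\PR_\eta$, indexed by $w\in\F_2^k$. Each party has one input bit per group. In bank 1, Alice treats every group as a code block, while Bob feeds his bit to all $N$ boxes. In bank 2 the roles are exchanged.

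Consider a group with input bits $s,t$ and flips $\be$, where $s$ is the bit that is encoded as $\bx$. Then $\ba+\bb=t\bx+\be$, and~\eqref{eq:code} gives
\begin{align}\label{eq:group}
H\ba+H\bb=H\be,\qquad\one\cdot\ba+\one\cdot\bb=st+\one\cdot\be.
\end{align}
For $j=1,2$, let $E_j$ be the sum of all flips in bank $j$, and let $G_j$ be the sum of $D(H\ba+H\bb)$ over its groups. Thus $G_j$ is a function of Alice's and Bob's syndromes in bank $j$.

Suppose that Alice holds $\alpha\in\F_2^k$ and Bob holds $\beta\in\F_2^k$. To \emph{take the majority in a bank} means that in group $w$, Alice's input bit is $\Maj(\alpha+w)$ and Bob's is $[\beta=w]$. By~\eqref{eq:group}, the outputs of both parties in bank $j$ then sum to $\Maj(\alpha+\beta)+E_j$.

The protocol runs $k$ weak gates for $x'y'+G_1$ and takes the majority of their outputs in bank 2. It also runs $k$ weak gates for $G_2$ and takes the majority of their outputs in bank 1. Each party outputs the sum of all of her or his outputs in the two banks.

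Alice's syndromes in bank 1 are early outputs. Her operation therefore satisfies Lemma~\ref{lem:early} with the order
$$\text{gates for }x'y'+G_1,\quad\text{bank 2},\quad\text{gates for }G_2,\quad\text{bank 1}.$$
Bob's syndromes in bank 2 are early outputs, and his order is
$$\text{gates for }G_2,\quad\text{bank 1},\quad\text{gates for }x'y'+G_1,\quad\text{bank 2}.$$

Call a pattern good if $D(H\be)=\one\cdot\be$ in every group, and if a majority of the weak gates in each family have $\xi=0$. For a good pattern and a positive term of~\eqref{eq:gen}, equation~\eqref{eq:group} gives $G_j=E_j$. Hence
$$a'+b'=(x'y'+G_1+E_2)+(G_2+E_1)=x'y'.$$
By Hoeffding's inequality, the pattern fails to be good with probability at most $2e^{-k\gamma^2/2}+2^{k+1}\delta_N$. Choose $k$ and then $N$ large, and apply~\eqref{eq:pattern}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For boxes with flat noise on Bob's side, the bound $\rho\leq r$ survives all local operations when $r\leq1/\sqrt2$. For every larger $r$, the class contains a box from which $\PR_1$ can be approached arbitrarily well. Perfect PR boxes in turn approximate every bipartite box, given common randomness~\cite{FW}. So, up to approximation, a theory that contains one non-local lossy PR box and allows all boxworld measurements contains all bipartite no-signaling correlations.

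Quantum theory has no such transition, since quantum maximal correlation tensorizes and is monotone under all local operations at every noise level~\cite{Beigi}. The value $\tau=1/2$ is instead the threshold for distilling erased entanglement with one-way communication from Alice to Bob~\cite{BDS}. In boxworld the same threshold is reached with no communication.

Three questions remain open. First, we do not know whether flatness can be dropped from Theorem~\ref{thm:mono}, that is, whether~\eqref{eq:BG} holds under local operations for \emph{all} boxes with $\rho\leq1/\sqrt2$. Flatness enters the proof only through~\eqref{eq:decouple}. Second, for boxes with unbiased binary outputs, Theorems~\ref{thm:mono} and~\ref{thm:iso} leave a gap between $1/\sqrt2$ and $0.78$. Third, we do not know whether $\PR_\eta$ can be purified for $1/\sqrt2<\eta\leq\sqrt{2/3}$.

\appendix

\section{Proof of Lemma~\ref{lem:codes}}\label{app:codes}

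Since $N=2\ell+1$ is odd, the dot product is a non-degenerate alternating form on the $2\ell$-dimensional space of even-weight vectors. Choose $\cC$ uniformly among its isotropic subspaces of dimension $\ell$. The symplectic group is transitive on non-zero vectors, so each non-zero even-weight vector lies in $\cC$ with probability $(2^\ell-1)/(2^{2\ell}-1)<2^{-\ell}$. Counting dimensions gives $\cC^\perp=\cC\cup(\one+\cC)$. Therefore
\begin{align}\label{eq:oddweight}
\Pr[\bw\in\cC^\perp]<2^{-\ell}\qquad\text{for every }\bw\neq\one\text{ of odd weight}.
\end{align}
It suffices to show that the failure probability, averaged over $\cC$, tends to zero.

\medskip\noindent\emph{Proof of} (i): There is a constant $\kappa<1/2$ such that the erased set $J$ has $|J|\leq\kappa N$ with probability tending to one. Fix such a $J$. Failure means that the restriction of $\one$ to $J$ is not the restriction of any vector of $\cC$. By linear algebra there is then a vector $\bw\in\cC^\perp$ supported in $J$ with $\bw\cdot\one=1$. By~\eqref{eq:oddweight} and the union bound, this has probability at most $2^{\kappa N-\ell}$, which tends to zero.

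\medskip\noindent\emph{Proof of} (ii): Choose $\kappa\in(\epsilon,1/2)$ with $h_2(\kappa)<1/2$. Let $\mathcal B$ be the set of vectors of weight at most $\kappa N$. Then $|\mathcal B|\leq2^{h_2(\kappa)N}$, and $\be\in\mathcal B$ with probability tending to one. Let $D(\sigma)$ be the parity of the first vector of $\mathcal B$ with syndrome $\sigma$, or $0$ if there is none. Fix $\be\in\mathcal B$. If the decoder fails, there is $\be'\in\mathcal B$ such that $\be+\be'$ has odd weight and lies in $\cC^\perp$. Its weight is less than $N$, so~\eqref{eq:oddweight} applies. The probability of failure is thus at most $2^{h_2(\kappa)N-\ell}$, which tends to zero.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:chsh}}\label{app:chsh}

Let $\zeta=e^{2\pi i/q}$, and let $\E_{x,y}$ denote the uniform average. Then
$$\CHSH_q(p)=\frac1q\sum_{j\in\F_q}S_j,\qquad S_j:=\E_{x,y}\Big[\zeta^{-jxy}\,\E[\zeta^{ja}\zeta^{jb}|x,y]\Big],$$
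and $S_0=1$. Fix $j\neq0$. By no-signaling we may define $\alpha_x=\E[\zeta^{ja}|x]$ and $\beta_y=\E[\zeta^{jb}|y]$. Inequality~\eqref{eq:renyi} extends to complex functions by treating real and imaginary parts separately. With the Cauchy--Schwarz inequality it gives
$$\big|\E[\zeta^{ja}\zeta^{jb}|x,y]-\alpha_x\beta_y\big|\leq\rho(p)\sqrt{(1-|\alpha_x|^2)(1-|\beta_y|^2)}.$$
Put $\alpha=(\E_x|\alpha_x|^2)^{1/2}$ and $\beta=(\E_y|\beta_y|^2)^{1/2}$. The matrix $(\zeta^{-jxy})_{x,y}$ has operator norm $\sqrt q$, so $|\E_{x,y}[\zeta^{-jxy}\alpha_x\beta_y]|\leq\alpha\beta/\sqrt q$. Two further uses of Cauchy--Schwarz yield
$$|S_j|\leq\frac{\alpha\beta}{\sqrt q}+\rho(p)\sqrt{(1-\alpha^2)(1-\beta^2)}\leq\max\Big\{\frac1{\sqrt q},\rho(p)\Big\}.$$
Summing over $j$ proves the lemma.\hfill$\Box$

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Call $\E[(-1)^\xi]$ the bias of a wiring of the stated form. Following~\cite{vanDam}, write $G(u,v)=\sum_wG(u,w)[v=w]$, and use one box $\PR_\eta$ for each term. If both parties add up their outputs, the error $\xi$ is the sum of the flips. Its bias is a power of $\eta$, and so is positive.

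Now follow~\cite{Brassard}. Given a wiring of bias $t$, run it three times on fresh boxes, obtaining $z_i:=\alpha_i+\beta_i=G(u,v)+\xi_i$. We have
$$G(u,v)+\Maj(\xi_1,\xi_2,\xi_3)=\Maj(z_1,z_2,z_3)=z_1+(z_1+z_2)(z_1+z_3).$$
Apart from terms that one party can compute alone, the last expression is
$$(\alpha_1+\alpha_2)(\beta_1+\beta_3)+(\alpha_1+\alpha_3)(\beta_1+\beta_2).$$
The parties evaluate this with two boxes $\PR_\eta$ or with one box $\IP_\eta$. The new error is $\Maj(\xi_1,\xi_2,\xi_3)$ plus the flips of these boxes, so it again depends only on the pattern. Its bias is
$$g(t)=\kappa\,\frac{3t-t^3}{2},$$
where $\kappa=\eta^2$ for $\PR_\eta$ and $\kappa=\eta$ for $\IP_\eta$. In both cases $\kappa>2/3$. Put $t^*=\sqrt{3-2/\kappa}$. The map $g$ is increasing on $[0,1]$, with $g(t)>t$ on $(0,t^*)$ and $g(t)<t$ on $(t^*,1]$. Its iterates from any point of $(0,1]$ therefore converge to $t^*$, and the lemma holds with $\gamma=t^*/2$.\hfill$\Box$

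\end{document}
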